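# Packet Length and the Value of Feedback in Finite-Buffer Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vellambi, Torabkhani and Fekri showed that network coding removes the need for feedback in a finite-buffer line of packet erasure links as the field size tends to infinity. This work determines how far that result extends to packets of finite length. The network has $h$ identical links with a fixed erasure probability, packets of $L$ bits, and relays with $mL$ bits of memory and a free clock. With feedback, the throughput falls short of the min-cut by $\Theta(1/m)$ packets per epoch. Without feedback, every code, linear or not, is shown to fall short by at least a constant multiple of
$$\frac1m+\min\Big\{\frac1{\sqrt m},\ \frac1{(mL)^{1/3}},\ \frac hL\Big\}.$$
Codes are constructed that match this bound for all $h$, $m\ge2$ and $L$, with $m$ replaced by $m/\ln m$. Thus, on long lines with large buffers, coding matches the order of the feedback gap only if the packet length is at least of order $m^2$. When $\sqrt{h^3m}\ll L\ll hm/\ln m$, the loss in bits is asymptotically the entire entropy of the erasures on the first $h-1$ links.

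## I. Introduction

A relay that receives acknowledgements knows which packets it may discard. A relay without acknowledgements can instead mix every arrival into its buffer. Vellambi, Torabkhani and Fekri [1, Theorem 5] proved that, over large fields, such mixing delivers innovative packets at the rate of the best acknowledgement scheme with the same buffers. However, an innovative packet is useful only if the destination knows which combination it carries, and this depends on the erasures upstream. The cost of that knowledge disappears when the network is fixed and the packets grow. This paper asks how large the cost is otherwise, and whether a better code can avoid it.

Coding for lossy networks has a large literature. Dana et al. [2] attain the min-cut when the destination is told the erasure locations. Pakzad, Fragouli and Shokrollahi [3] compare the memory used by several codes for lines, and Lun et al. [4] analyze random linear coding with finite memory. Haeupler, Kim and Médard [5] show that such coding over large fields attains the min-cut of the time-expanded network. The analyses in [1], [4] and [5] count packets or dimensions.

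Converses that improve on cut bounds have been proved for restricted codes. Niesen, Fragouli and Tuninetti [6] treat relays that process blocks of fixed length. They also approach the min-cut with memory of order $\log h$. Yang, Wang, Dong and Zhang [7] treat batched codes, and note that the min-cut remains the best upper bound for general codes. A cut bound that is given the erasure pattern cannot answer our question, since it holds with feedback as well.

This work makes three contributions, all for identical links and equal buffers.

1. We prove a converse for arbitrary finite-memory relays. At distance $\delta$ from the min-cut, the packet stream must reveal almost all of the erasures on the first $\Omega(1/(m\delta^2))$ links that it crosses. This information displaces the message.
2. We give a code in which the relays take turns removing this information, each from a small part of the packet. It matches the converse up to a factor $\ln m$ in the buffer size, for every number of hops. Unlike in [7], clocks are not charged to the buffers. The converse holds under either convention.
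3. We identify a range of parameters in which the loss is determined with its exact constant.

Section II defines the model. Section III states the bounds, and Section IV draws their consequences for buffer size and packet length. Section V concludes. The longer proofs are in the appendices.

## II. Network Model and Problem Statement

The nodes are $v_0,\dots,v_h$ with $h\ge2$, and link $i$ joins $v_{i-1}$ to $v_i$. In each epoch a link carries one packet in $\{0,1\}^L$. It erases the packet with probability $\varepsilon\in(0,1)$, independently over links and epochs. The min-cut is $p=1-\varepsilon$ packets per epoch.

A code of length $n$ operates as follows. The source maps a uniform message $W\in\mathcal W$ to $n$ packets. Each relay has a state in $\{0,1\}^{mL}$, where $m\ge2$, with a fixed initial value. In every epoch it first transmits a function of its state. It then replaces the state by a function of the state and of the packet or erasure just received. These functions are arbitrary and may depend on the relay and the epoch. The destination estimates $W$ from its own received sequence.

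The rate is $\log|\mathcal W|/(nL)$. Let $\mathcal C^{NF}(h,m,L)$ be the supremum of the rates achievable with vanishing average error probability. Randomized codes gain nothing, since their randomness can be fixed.

Let $\mathcal C^{PF}(h,m)$ be the throughput of the feedback scheme of [1]. There, each relay holds at most $m$ packets and retransmits a packet until the next node has stored it. Our aim is to compare
$$\delta^{NF}=p-\mathcal C^{NF}(h,m,L)\qquad\text{and}\qquad\delta^{PF}=p-\mathcal C^{PF}(h,m).$$

We write $E_i$ for the set of epochs in which link $i$ does not erase, and call it the *pattern* of the link. The output sequence of link $i$ is $Y_i$, and it determines $E_i$. When time is divided into windows, a superscript $w$ denotes restriction to window $w$. Entropies are in bits, $H_2$ is the binary entropy function, and $M=m/\ln m$. A *$\theta$-random subset* contains each element independently with probability $\theta$. The constants $c,C>0$ and those in asymptotic notation depend only on $\varepsilon$, and may change from line to line.

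## III. Capacity of Line Networks without Feedback

We first determine the order of the gap with feedback. We then present the converse and the codes, and combine them in the last subsection.

### A. The Feedback Benchmark

**Lemma 1.** For all $h,m\ge2$ and $L\ge1$, we have $c/m\le\delta^{PF}\le C/m$ and $\delta^{NF}\ge c/m$.

*Proof:* See Appendix A. The upper bound uses a path representation of blocking queues, as in Martin [8]. ∎

The feedback scheme needs an occupancy counter and an idle symbol. If $L\ge\log m$, one buffer slot and one packet value can be reserved for these, and the gap remains $O(1/m)$.

### B. A Bound for Arbitrary Codes

Consider $B$ uses of one link, with input $X$ and pattern $E$, followed by any device with output $V$. Suppose that the received packets have little redundancy and that the device discards little of their content. The next lemma shows that $V$ must then carry information about $E$.

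**Lemma 2.** For every $\gamma>0$ there is $a=a(\varepsilon,\gamma)\in(0,1)$ with the following property. Let $U$, $V$ and $X=(X_1,\dots,X_B)$ be finite random variables, with $X_t\in\{0,1\}^L$. Let $E$ be a $p$-random subset of $\{1,\dots,B\}$, independent of $(U,X)$. Assume that $V$ and $X$ are conditionally independent given $(U,E,X_E)$. Put
$$D=pBL-H(X_E\mid U,E),\qquad A=H(X_E\mid U,E,V),\qquad J=I(E;V\mid U,X).$$
If $D\le aL\sqrt B$, $J\le aL\sqrt B$ and $A\le aLB$, then $J\ge(H_2(\varepsilon)-\gamma)B$.

*Proof:* See Appendix B. ∎

The device may discard a constant fraction of its input, which is far more than the $\sqrt B$ packets by which that input fluctuates. This allows the device to be a chain of relays with total memory proportional to $B$ packets. Applying the lemma to each link of such a chain gives the converse.

**Theorem 1.** For every $\gamma\in(0,H_2(\varepsilon))$ there is $b=b(\varepsilon,\gamma)>0$ such that the following holds. If an integer $K$ satisfies $1\le K\le h-1$ and $Km(\delta^{NF})^2\le b$, then
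$$L\,\delta^{NF}\ge K\,(H_2(\varepsilon)-\gamma).$$

*Proof:* See Appendix C. ∎

### C. Codes that Approach the Bound

The constructions have two components. The first moves a long block across a link using little memory, at the price of scrambling it. It is a variant of the shift-register code of [4].

**Lemma 3.** Let $0<\delta\le p/4$, let $d\ge2$ be an integer, and put $B=d\lceil1/\delta\rceil$. For every field $\mathbb F_q$, there are integers $k\ge(p-3\delta)B$ and $1\le\tau_1<\dots<\tau_k\le B-d$, and a code for sending $\mathbf u\in\mathbb F_q^k$ in a frame of $B$ epochs, one field element per epoch, such that:

- (a) The sender uses $u_j$ only during the epochs $(\tau_j,\tau_j+d]$.
- (b) The receiver produces a symbol $u_j'$ during the same interval, keeping only a counter with $k+1$ values.
- (c) Outside a set of patterns of probability at most $B^2e^{-2p\delta d}+B/q$, we have $\mathbf u'=G(E)\mathbf u$, where $G(E)$ is an invertible matrix determined by the pattern $E$.

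*Proof:* See Appendix D. ∎

The second component prevents rare failures from accumulating along the line. It follows the hierarchical approach to one-dimensional fault tolerance of Tsirelson [9] and Gács [10]. The use of growing codes to preserve the rate follows Yamasaki and Koashi [11] and Gidney and Bergamaschi [12]. We prove the erasure version that is needed here.

**Lemma 4.** Let $N$ be an integer exceeding an absolute constant, and let $s\ge2$. Consider a line of any length whose links carry $s$-bit blocks and erase them independently, with probabilities at most $(16N)^{-19}$. A rate of $(1-N^{-1/2})(s-1)$ bits per block is achievable with relays whose outgoing block $f$ depends only on their incoming blocks $f-1$, $f$ and $f+1$.

*Proof:* See Appendix E. ∎

To combine the components, we divide each packet into $K$ lanes. Every relay unscrambles one lane and forwards the others by Lemma 3. It therefore stores only a fraction $1/K$ of a frame for decoding. Each lane is unscrambled once in $K$ hops, so a header of $O(K)$ bits describes all the erasures that still matter. Up to logarithms, the constraints are $K\lesssim\delta L$ and $\delta^{-2}/K\lesssim m$. Together they give the exponent $1/3$.

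**Theorem 2.** Let $m\ge m_0(\varepsilon)$.

- (a) For all $h$ and $L$, $\ \delta^{NF}\le CM^{-1/2}$.
- (b) If $L\ge\sqrt M$, then for all $h$, $\ \delta^{NF}\le C\big(M^{-1}+(ML)^{-1/3}\big)$.
- (c) If $L\ge\sqrt M$ and $h\le m$, then $\delta^{NF}\le(h-1)H_2(\varepsilon)/L+C/M$.

*Proof:* See Appendix F. ∎

### D. The Gap to the Min-Cut

Define
$$g(h,x,L)=\frac1x+\min\Big\{\frac1{\sqrt x},\ \frac1{(xL)^{1/3}},\ \frac hL\Big\}.$$

**Theorem 3.** In the model of Section II, for all $h,m\ge2$ and $L\ge1$,
$$c\,g(h,m,L)\ \le\ \delta^{NF}\ \le\ C\,g(h,m/\ln m,L).$$

*Proof:* Write $\delta=\delta^{NF}$. Lemma 1 gives $\delta\ge c/m$. Take $b$ from Theorem 1 with $\gamma=H_2(\varepsilon)/2$. If $m\delta^2>b$, then $\delta\ge cm^{-1/2}$. Otherwise Theorem 1 applies with $K=\min\{h-1,\lfloor b/(m\delta^2)\rfloor\}\ge1$. If $K=h-1$, it gives $\delta\ge ch/L$. If not, then $K\ge b/(2m\delta^2)$, and it gives $\delta^3\ge c/(mL)$.

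The upper bound is trivial for $m<m_0$. If $L<\sqrt M$, the minimum in $g(h,M,L)$ is $M^{-1/2}$, and Theorem 2(a) applies. If $L\ge\sqrt M$, parts (b) and (c) give the claim unless $h>m$ and $h/L<(ML)^{-1/3}$. In that case $L^2>h^3M>M^4$, so (b) already gives $\delta\le C/M$. ∎

In one range, the two bounds also agree in their constants.

**Corollary 1.** Along any sequence of networks with $\varepsilon$ fixed, $h^3m/L^2\to0$ and $L\ln m/(hm)\to0$,
$$\delta^{NF}=(1+o(1))\,\frac{(h-1)H_2(\varepsilon)}{L}\qquad\text{and}\qquad\delta^{PF}=o(\delta^{NF}).$$

*Proof:* The hypotheses imply $h=o(m/\ln^2m)$, $m\to\infty$, $L/\sqrt M\to\infty$ and $1/M=o(h/L)$. Theorem 2(c) gives the upper bound. Hence $hm(\delta^{NF})^2\to0$, so for every $\gamma$, Theorem 1 eventually applies with $K=h-1$. The last claim follows from Lemma 1. ∎

In this range, no code does asymptotically better than paying for a complete description of the erasures that the destination cannot see. For two hops, the range is $\sqrt m\ll L\ll m/\ln m$.

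## IV. Buffer Size and Packet Length

For lines with $h\ge m$, Lemma 1 and Theorem 3 give the following orders. The last column holds up to a factor $O(\ln m)$.

| Packet length | Gap with feedback | Gap without feedback |
|---|---|---|
| $L\le\sqrt m$ | $1/m$ | $m^{-1/2}$ |
| $\sqrt m\le L\le m^2$ | $1/m$ | $(mL)^{-1/3}$ |
| $L\ge m^2$ | $1/m$ | $1/m$ |

*How long must packets be for coding to replace feedback?* Suppose that $m\to\infty$ and $\delta^{NF}=O(\delta^{PF})$. The minimum in $g(h,m,L)$ must then be $O(1/m)$, which forces
$$L=\Omega\big(m\min\{h,m\}\big).$$
Conversely, $L\ge m\min\{h,m\}$ gives $\delta^{NF}=O(\delta^{PF}\ln m)$.

*Can Theorem 5 of [1] hold with a short header on every line?* Take $h=m=\kappa\sqrt L$ with $\kappa\ge1$. Then $\delta^{NF}\ge c\kappa^{-1/2}L^{-1/2}$, whereas $\delta^{PF}\le C\kappa^{-1}L^{-1/2}$. Choose $\kappa$ in $[\kappa_0,\kappa_0+1]$ so that $m$ is an integer, where $\kappa_0$ is a large constant. For every $L$, this gives a line on which
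$$L\,(\mathcal C^{PF}-\mathcal C^{NF})\ge c\sqrt L .$$
On this line, the absence of feedback costs every code $\Omega(\sqrt L)$ bits per epoch.

## V. Conclusions

For lines of identical erasure links with clocked relays, the gap between the feedback-free capacity and the min-cut was determined up to a factor $\ln m$ in the buffer size. The result covers all numbers of hops and all packet lengths. It shows that the equivalence of coding and feedback found in [1] requires long packets when buffers are large. The logarithmic factor and the case of unequal links remain open. The constructions make no attempt to keep latency small.

## Appendix A: Proof of Lemma 1

*Lower bounds.* Divide time into windows of $B$ epochs. With feedback, at most $\min\{|E_2^w|,|E_1^w|+m\}$ packets cross link 2 in window $w$.

Without feedback, once the patterns are given, $Y_2^w$ is a function of the state of $v_1$ at the start of the window and of $|E_1^w|$ packets. Hence
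$$I(W;Y_h)\le H(Y_2\mid E_1,E_2)\le L\sum_w\mathbb E\min\{|E_2^w|,|E_1^w|+m\}.$$
Since $\mathbb E(|E_2^w|-|E_1^w|)^+\ge c\sqrt B$, each expectation is at most $pB-c\sqrt B+m$. Take $B=\lceil(2m/c)^2\rceil$. Using Fano's inequality in the second case, both gaps are at least $m/B=\Omega(1/m)$.

*Upper bound.* We may assume $m\ge32$. Let $\chi_i(t)$ be the indicator of $t\in E_i$. Let $Q_i(t)$ count the packets accepted by $v_i$ up to epoch $t$, with $Q_0=Q_{h+1}=\infty$. The update rule of [1] is
$$Q_i(t)=\min\{Q_i(t-1)+\chi_i(t),\ Q_{i-1}(t-1),\ Q_{i+1}(t)+m\}.$$
Thus $Q_h(T)$ is the least cost of a path from $(h,T)$ to time $0$. The first option is a *stay* and costs $\chi_i(t)$. The other two are *moves* and cost $0$ and $m$. A path with $j$ moves has at least $T-j$ stays, and at least $(j-h)/2$ of its moves cost $m$.

Put $B=\lfloor m^2/1024\rfloor$ and $T=NB$. For a link $i$ and a window $w$, let $R_{i,w}$ be the largest number of disjoint subintervals of the window on each of which $\sum_t(p-\chi_i(t))\ge m/8$. Kolmogorov's inequality gives $\Pr[R_{i,w}\ge1]\le64B/m^2\le1/16$. Restarting at the earliest endpoint of such an interval gives $\Pr[R_{i,w}\ge r]\le16^{-r}$. Hence $\mathbb E\,8^{R_{i,w}}\le2$, and these variables are independent.

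The pairs $(i,w)$ visited by a path with $j$ moves lie on a walk from $(h,N)$ that has at most $j+N$ vertices and three possible steps. For a fixed walk, the sum of $R_{i,w}$ over its distinct vertices exceeds $j+N$ with probability at most $4^{-(j+N)}$. So with probability at least $1-\sum_{j\ge0}(3/4)^{j+N}$, which tends to one, this happens for no $j$ and no walk.

On that event, split the stays of a path into at most $j+N$ runs, each on one link and within one window. A run on which $\sum(p-\chi)\ge r(m/8+1)$ contains $r$ disjoint intervals of the kind counted above. The sum of $p-\chi$ over all stays is therefore at most $2(j+N)(m/8+1)$. The cost of the path is at least
$$p(T-j)-(m/4+2)(j+N)+m(j-h)/2\ \ge\ pT-(m/4+2)N-mh/2.$$
Letting $N\to\infty$ gives $\delta^{PF}\le(m/4+2)/B=O(1/m)$. ∎

## Appendix B: Proof of Lemma 2

The idea is that $V$, together with a small sample of the received packets, nearly determines the other received packets but not the erased ones. This difference identifies $E$. The sampling resembles the pinning argument of [13], and Step 3 uses a conditionally independent copy, as in [14].

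*Step 1: Erased packets are unpredictable.* Let $F$ be an independent $\kappa$-random subset of $\{1,\dots,B\}$, where $\kappa=B^{-1/2}$. For a fixed set $S$, put $\psi(S)=L|S|-H(X_S\mid U)\ge0$. Then $\mathbb E\psi(E)=D$. Changing one element of $S$ changes $\psi$ by at most $L$, so the Efron–Stein inequality gives
$$\mathbb E\psi(E)^2\le D^2+BL^2\le2BL^2.$$

The likelihood ratio of the law of $E\cup F$ to that of $E$ is $\Lambda(E)=\prod_t(1+\kappa\xi_t)$. Here $\xi_t=\varepsilon/p$ for $t\in E$, and $\xi_t=-1$ otherwise. The $\xi_t$ are independent, bounded and centered, so $\mathbb E\Lambda^4\le(1+C\kappa^2)^B\le e^C$. By Hölder's inequality,
$$D':=\mathbb E\psi(E\cup F)\le(\mathbb E\Lambda^4)^{1/4}\,(\mathbb E\psi(E)^2)^{1/4}\,D^{1/2}\le CL\sqrt{aB}.$$
Moreover,
$$H(X_F\mid U,E,X_E,F)=\kappa\varepsilon BL-D'+D\ \ge\ \kappa\varepsilon BL-D'. \tag{1}$$

*Step 2: Received packets are predictable.* Fix $\eta\in(0,1/2)$, and let $T$ be an $\eta$-random subset of $E$ drawn with fresh randomness. For a value $e$ of $E$, the function $f(S)=H(X_S\mid U,V,E=e)$ on subsets of $e$ is nondecreasing and submodular. Its mean $\phi(\eta)$ over $\eta$-random subsets of $e$ satisfies
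$$\phi'(\eta)=\sum_{t\in e}\mathbb E\big[f(T\cup\{t\})-f(T\setminus\{t\})\big].$$
By submodularity, $\phi'$ is nonincreasing. Since $\phi(0)=0$, we get $\phi'(\eta)\le\phi(\eta)/\eta\le f(e)/\eta$. Averaging over $e$ gives
$$\sum_e\Pr[E=e]\sum_{t\in e}H(X_t\mid U,V,T,X_T,E=e)\le A/\eta. \tag{2}$$

*Step 3: A second pattern.* Put $Z=(U,V,T,X)$. Draw $E'$ from the conditional law of $E$ given $Z$, conditionally independently of $E$. The set $F$ remains independent of all these variables. Put $O=(U,V,T,E,X_E)$. Then
$$I(E';X\mid O)\le I(E';Z,E\mid T)=I(E;Z\mid T)=I(E;V\mid U,X,T)\le J. \tag{3}$$
The first equality follows from the definition of $E'$. The second holds because $(E,T)$ is independent of $(U,X)$. The last inequality uses $H(V\mid U,X,E,T)=H(V\mid U,X,E)$.

Given $(U,E,X_E)$, the pair $(V,T)$ is independent of $X$. The left side of (1) therefore equals $H(X_F\mid O,F)$. By (3) and subadditivity,
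$$H(X_F\mid O,F)\le J+\kappa\sum_tH(X_t\mid O,E').$$

The pairs $(Z,E')$ and $(Z,E)$ have the same law, and $O$ determines $(U,V,T,X_T)$. By (2), the indices $t\in E'$ thus contribute at most $A/\eta$ to the last sum. The indices in $E$ contribute nothing, and every remaining index contributes at most $L$. Hence
$$\kappa\varepsilon BL-D'\le J+\kappa A/\eta+\kappa L\big(\varepsilon B-\mathbb E|E'\setminus E|\big).$$
Dividing by $\kappa BL=L\sqrt B$ gives
$$\mathbb E|E'\setminus E|\le\beta B,\qquad\text{where }\beta=C\sqrt a+a+a/\eta.$$

*Step 4: Conclusion.* By symmetry, $\mathbb E|E\triangle E'|\le2\beta B$. If $\beta\le1/4$, then
$$H(E\mid Z)=H(E\mid Z,E')\le H(E\triangle E')\le BH_2(2\beta).$$
Since $H(T)=BH_2(\eta p)$,
$$J=H(E)-H(E\mid U,X,V)\ge B\big(H_2(\varepsilon)-H_2(\eta p)-H_2(2\beta)\big).$$
Choose first $\eta$ and then $a$ so that $\beta\le1/4$ and both subtracted terms are at most $\gamma/2$. ∎

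## Appendix C: Proof of Theorem 1

Put $H'=H_2(\varepsilon)-\gamma$ and take $a$ from Lemma 2. Choose $b$ so that
$$\sqrt{2b}\,(1+1/H')+4b/a^2\le a. \tag{4}$$
Suppose that the claim fails, and take the least $K$ for which it does. Then $(K-1)H'\le L\delta^{NF}<KH'$. Fix $\delta>\delta^{NF}$ such that $L\delta<KH'$ and $Km\delta^2\le2b$. Then $\delta\le\sqrt{2b}\le a$. Put $B=\lfloor a^2/\delta^2\rfloor$, so that $B\ge a^2/(2\delta^2)$ and $\delta B\le a\sqrt B$.

By Fano's inequality, and after padding, some code of length $n=NB$ has $I(W;Y_h)\ge nL(p-\delta)$. Let $\mathcal G$ be any collection of link patterns. Since $\mathcal G$ is independent of $W$, data processing gives, for every $i$,
$$H(Y_i\mid\mathcal G)\ge I(W;Y_i\mid\mathcal G)\ge I(W;Y_i)\ge nL(p-\delta). \tag{5}$$
Also $H(Y_{K+1}\mid E_{K+1})\le npL$. By the chain rule and (5),
$$\sum_{i=1}^KI(E_i;Y_{K+1}\mid W,E_{<i})\le H(Y_{K+1}\mid W,E_{K+1})\le nL\delta. \tag{6}$$

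Fix $i\le K$, and choose a window $w\in\{1,\dots,N\}$ uniformly and independently. Let $X$ be the input of link $i$ in that window, and set
$$E=E_i^w,\qquad V=Y_{K+1}^w,\qquad U=(w,E_{<i},Y_i^{<w}).$$
There is no feedback, so $X$ is a function of $(U,W)$, and $E$ is independent of $(U,W)$. The output $V$ is a function of $(U,E,X_E)$ and of the independent patterns $E_{i+1},\dots,E_{K+1}$. Thus the independence assumptions of Lemma 2 hold. Denote its three quantities by $D_i$, $A_i$ and $J_i$.

*The quantity $D_i$.* By the chain rule and (5),
$$ND_i\le npL-H(Y_i\mid E_{\le i})\le nL\delta.$$
Hence $D_i\le\delta BL\le aL\sqrt B$.

*The quantity $J_i$.* Given $(U,X)$, the pair $(E,V)$ is independent of $W$. Therefore
$$NJ_i=\sum_wI(E_i^w;Y_{K+1}^w\mid W,E_{<i},E_i^{<w})\le I(E_i;Y_{K+1}\mid W,E_{<i}).$$
By (6),
$$\sum_{i=1}^KJ_i\le\delta BL\le aL\sqrt B. \tag{7}$$

*The quantity $A_i$.* Fix $w$, and put $\mathcal G^w=(E_i^w,\dots,E_{K+1}^w)$. Let $S$ consist of the states of $v_i,\dots,v_K$ at the start of the window. The output $Y_{K+1}^w$ determines $E_{K+1}^w$, and it is a function of $(S,Y_i^w,\mathcal G^w)$. Hence
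$$\begin{aligned}
H(Y_i^w\mid E_i^w,Y_{K+1}^w)&\le(K-1)B+H(S,Y_i^w\mid\mathcal G^w,Y_{K+1}^w)\\
&=(K-1)B+H(S,Y_i^w\mid\mathcal G^w)-H(Y_{K+1}^w\mid\mathcal G^w)\\
&\le(K-1)B+KmL+pBL-H(Y_{K+1}^w\mid\mathcal G^w).
\end{aligned}$$
By (5), the last entropy averages to at least $BL(p-\delta)$ over $w$. Further conditioning on $U$ cannot increase the left side. Using $(K-1)/L\le\delta/H'$, $Km/B\le4b/a^2$ and (4), we obtain
$$\frac{A_i}{BL}\le\frac{K-1}L+\frac{Km}B+\delta\le a.$$

Lemma 2 now gives $J_i\ge H'B$ for every $i\le K$. Then (7) gives $KH'\le L\delta$, a contradiction. ∎

## Appendix D: Proof of Lemma 3

Put $r=p-\delta$, $k=\lfloor r(B-d)\rfloor$ and $\tau_j=\lfloor j/r\rfloor$. Since $d\le\delta B$, we have $k\ge rB-2d\ge(p-3\delta)B$.

At epoch $t$, the sender transmits $\sum\alpha_{t,j}u_j$, where the sum is over those $j$ with $t\in(\tau_j,\tau_j+d]$. The receiver treats $j=1,\dots,k$ in order, starting with $t_0=0$. It takes as $u_j'$ the first arrival after epoch $\max\{\tau_j,t_{j-1}\}$, and $t_j$ is the epoch of that arrival. If there is no such arrival by epoch $\tau_j+d$, it sets $u_j'=0$ and $t_j=\tau_j+d$. We call this event a *miss*. Properties (a) and (b) hold.

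Suppose that the first miss occurs at $j$, and let $i\le j$ be the largest index with $t_{i-1}\le\tau_i$. The receiver accepts every arrival in $(\tau_i,\tau_j+d]$, so this interval contains exactly $j-i$ arrivals. Its length $s$ satisfies $j-i\le r(s-d+1)$. The number of arrivals is thus below its mean by at least $\delta s+r(d-1)$. For fixed $i$ and $j$, Hoeffding's inequality bounds the probability by
$$\exp\big(-2(\delta s+r(d-1))^2/s\big)\le e^{-8\delta r(d-1)}\le e^{-2p\delta d}.$$
There are at most $B^2$ pairs $(i,j)$.

If there is no miss, then $\mathbf u'=G(E)\mathbf u$, where row $j$ of $G(E)$ consists of the coefficients used at epoch $t_j$. The entries that are not identically zero are distinct variables, and they include the whole diagonal. The determinant is therefore a nonzero polynomial of degree $k$. By the Schwartz–Zippel lemma, it vanishes for uniform coefficients with probability at most $k/q$. Averaging over patterns shows that some fixed choice of coefficients satisfies (c). ∎

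## Appendix E: Proof of Lemma 4

*Circuits.* Regard the sequence of blocks on a link as a row of cells, with values in a vector space over $\mathbb F_2$. A *layer* partitions the row into *locations*, which are single cells or adjacent pairs. It applies one of the following gates at each location. A cell may be *known* or *unknown*, and each gate has a guarantee.

| Gate | Noiseless action | Guarantee |
|---|---|---|
| wait, swap | keep or exchange values | a known value stays known |
| reset | $x\mapsto0$ | the output is known |
| add (either direction) | $(x,y)\mapsto(x,x+y)$ | an output is known if the inputs it involves are |
| merge | $(x,x)\mapsto(x,x)$ | both outputs are known if either input is |

A merge is allowed only where the noiseless values are equal. Locations are *faulty* independently, and the guarantee is void at a faulty location.

The line runs such a circuit, one layer per hop. A block holds $s-1$ value bits and a flag for "unknown". Each node applies its layer, which requires only adjacent blocks, and flags the outputs that it cannot compute. A known cell always holds its noiseless value. A location is faulty if one of its outputs is erased on the next link. This has probability at most $\pi_0=2(16N)^{-19}$.

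*One level of encoding.* For large $n$, Varshamov's bound gives a binary linear code of length $n-1$, distance at least $7$ and dimension at least $n-\sqrt n$. A *group* consists of one scratch cell and $n-1$ data cells that hold a codeword with entries in the cell alphabet. Call a group known if at most two of its data cells are unknown.

Any six columns of the parity-check matrix are linearly independent. So for each data position $j$ and each set of five other positions, some parity check contains $j$ and avoids those five. A *repair* performs the following steps for every such choice.

1. Reset the scratch cell.
2. Swap it through the group, adding to it the cells of the check other than $j$.
3. Swap it back, merging it with cell $j$ on the way.

The merge is allowed because the check sums to zero. A repair takes $O(n^7)$ layers. During a repair, a known data cell becomes unknown only if a fault touches it. A fault-free repair that starts with at most six unknown data cells makes them all known.

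To apply a gate to one group, apply it to every data cell. To apply a gate to two groups, interleave them by swaps, apply the gate to corresponding data cells, and undo the interleaving. In both cases, finish by repairing each group twice. Pad these procedures with waits to a common depth. By linearity, they act correctly on the encoded values. For large $n$, each has at most $n^9$ locations.

A procedure with at most one fault satisfies the guarantee of its gate. To see this, consider an output group that the guarantee declares known. At most four of its positions can be spoiled by the known input groups on which it relies, and at most two more by the fault. One of the two repairs is fault-free and restores every data cell. At most two data cells are lost afterwards.

Declare a procedure faulty if it contains at least two faults. The groups then form the cells of a circuit of the same kind. Its faults are independent, because different procedures use disjoint locations. A fault probability $\pi$ is replaced by at most $n^{18}\pi^2$.

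*Iteration.* Use $n_j=4^jN$ at level $j$. The fault probability at level $J$ is at most
$$\pi_J\le\Big(\pi_0\prod_{j\ge1}n_j^{18\cdot2^{-j}}\Big)^{2^J}=\big(\pi_0(16N)^{18}\big)^{2^J}\le2^{-2^J}.$$
The rate of the encoding is at least $1-\sum_jn_j^{-1/2}=1-N^{-1/2}$.

For a line of $h'$ hops, place the message in one level-$J$ cell and let it wait for $h'$ level-$J$ layers. The line executes the first $h'$ physical layers, and the destination executes the rest without faults. Except with probability at most $h'\pi_J$, the final cell is known and can be decoded level by level. As $J\to\infty$, the error probability vanishes and the delay of $O(h')$ blocks becomes negligible. ∎

## Appendix F: Proof of Theorem 2

In each part, $C_1$ is a large constant that depends only on $\varepsilon$, and $m_0$ is chosen after $C_1$. Lemma 4 is used with $N=m^2$. For large $m$, it tolerates erasure probability $m^{-40}$ and loses a fraction at most $1/m+1/s$ of the rate.

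We also use the following standard fact. For $0<\theta<p$, some binary linear code of length $n$ and dimension $\lfloor(p-\theta)n\rfloor$ fails on the erasure channel with probability at most
$$e^{-\theta^2n/2}+2^{-\theta n/2}\le2e^{-\theta^2n/3}. \tag{8}$$
The first term bounds the probability of fewer than $(p-\theta/2)n$ arrivals. The second bounds the probability that a random generator matrix is otherwise rank deficient on the arrivals. Failure depends only on the pattern, so the code can be applied to all bit positions of a packet with the same failure probability.

**Part (a).** Put $\delta=C_1M^{-1/2}$ and $B=\lfloor m/5\rfloor$. Use (8) on every link with $n=B$ and $\theta=\delta$. Each frame of $B$ epochs carries a block of $L\lfloor(p-\delta)B\rfloor$ bits. For large $C_1$, the block is erased with probability at most $m^{-40}$.

Apply Lemma 4 to these blocks. A relay stores the incoming frame, its pattern and three decoded blocks, which take at most $5BL\le mL$ bits. The rate is $p-O(\delta)$.

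**Forwarding.** In parts (b) and (c) we have $C_1/M\le\delta\le C_1M^{-1/2}$. We use Lemma 3 with
$$d=\lceil25\ln m/(p\delta)\rceil\qquad\text{and}\qquad q\ge2^{m^{1/3}}.$$
Then $B=O(\delta^{-2}\ln m)$ and $B\le m^2$. The exceptional set in Lemma 3(c) has probability at most $m^{-45}$.

Frame $f$ on link $i$ begins after epoch $(i-1)d+fB$. Because of this offset, a relay can use its output $\mathbf u'$ as the input for the same frame on the next link. We call this *forwarding*. Symbol $j$ is held only during $(\tau_j,\tau_j+2d]$, measured from the start of the incoming frame. It can therefore be stored in slot $(fB+\tau_j)\bmod2d$, and forwarding needs only $2d$ field elements and a counter.

**Part (c).** Take $\delta=C_1/M$ and $q=2^L$, and let every relay forward. The counter fits in $L$ bits, and $2d+1\le m$ for large $C_1$.

Successive frames are independent uses of one memoryless channel. Its input is $\mathbf u$, and its output consists of the last vector $\mathbf u^{(h)}$ and the last pattern. Given all the patterns of the frame, $\mathbf u^{(h)}$ determines $\mathbf u$ except with probability at most $hm^{-45}$. For uniform $\mathbf u$, with patterns restricted to the frame,
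$$\begin{aligned}
I(\mathbf u;\mathbf u^{(h)},E_h)&\ge I(\mathbf u;\mathbf u^{(h)},E_1,\dots,E_h)-H(E_1,\dots,E_{h-1})\\
&\ge(1-hm^{-45})kL-(h-1)BH_2(\varepsilon).
\end{aligned}$$
Divide by $BL$ and apply the channel coding theorem.

**Part (b).** Put
$$\delta=C_1\max\{M^{-1},(ML)^{-1/3}\},\qquad K=\Big\lfloor\frac p{20}\min\{\delta L,M\}\Big\rfloor.$$
Since $L\ge\sqrt M$, we have $\delta L\ge C_1$, and so $1\le K\le m$. Divide each packet into a header of $L_0=\lceil16K/p\rceil$ bits and $K$ lanes of $\ell=\lfloor(L-L_0)/K\rfloor$ bits. Then
$$K\ell\ge L-18K/p\ge(1-\delta)L,\qquad \ell\ge1/\delta\ge m^{1/3}.$$
All lanes use the same code from Lemma 3, with $q=2^\ell$.

*Headers.* Divide each frame into cycles of $d$ epochs. A cycle on link $i$ ends just as the same cycle begins on link $i+1$. During that cycle, $v_i$ sends a record of the cycle's patterns on those links $i-K+1,\dots,i$ that exist. It observes the pattern of link $i$ and copies the others from the incoming record. Entries that it could not obtain are marked as lost.

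A record has at most $K(d+1)\le L_0\lfloor pd/4\rfloor$ bits. It therefore fits in the headers of one cycle under the code (8), with $n=d$ and $\theta=3p/4$. Since $d\ge m^{1/3}$, the failure probability is smaller than any fixed negative power of $m$.

Call a frame on a link *good* if all its header cycles are decodable and its pattern is not exceptional in Lemma 3(c). This depends only on the pattern of that frame on that link. A frame is good with probability at least $1-m^{-44}$.

*Lanes.* The *stations* of lane $j$ are the source, the destination and the relays $v_i$ with $i\equiv j\pmod K$. All other relays forward the lane. Each relay is a station of exactly one lane, and consecutive stations are at most $K$ hops apart.

A station collects the $k$ symbols of a frame of its lane, together with the records of that frame. Suppose the frame was good on every link since the previous station. The station then knows all the intervening patterns, inverts the matrices $G(E)$, and recovers the block sent by the previous station. Otherwise it sees an undecodable header, a lost entry or the pattern of a frame that was not good, and it declares an erasure.

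The stations of one lane thus form a line that carries $k\ell$-bit blocks. Its erasures have probability at most $Km^{-44}\le m^{-40}$. They are independent, since they depend on disjoint sets of channel uses. Apply Lemma 4 to each lane, with every intermediate station delaying its lane by two frames. A union bound over the $K$ lanes shows that the error probability vanishes. The rate is at least
$$\frac{K(k\ell-1)(1-1/m)}{BL}\ge p-O(\delta).$$

*Memory.* A relay needs $O(dL)$ bits for forwarding and its counter, $O(KB)$ bits for headers and records, and $O(B\ell)$ bits for its work as a station. With implied constants independent of $C_1$,
$$dL+KB=O\Big(\frac{L\ln m}\delta\Big)=O\Big(\frac{mL}{C_1}\Big)$$
and
$$B\ell\le\frac{BL}K=O\Big(\frac{\ln m}{\delta^3}+\frac{L\ln m}{M\delta^2}\Big)=O\Big(\frac{mL}{C_1}\Big).$$
For large $C_1$, the total is at most $mL$. ∎

## References

[1] B. N. Vellambi, N. Torabkhani and F. Fekri, "Throughput and latency in finite-buffer line networks," arXiv:1012.2628, 2010.

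[2] A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi and M. Effros, "Capacity of wireless erasure networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[3] P. Pakzad, C. Fragouli and A. Shokrollahi, "Coding schemes for line networks," *Proc. IEEE ISIT*, 2005.

[4] D. S. Lun, P. Pakzad, C. Fragouli, M. Médard and R. Koetter, "An analysis of finite-memory random linear coding on packet streams," *Proc. WiOpt*, 2006.

[5] B. Haeupler, M. Kim and M. Médard, "Optimality of network coding in packet networks," arXiv:1102.3569, 2011.

[6] U. Niesen, C. Fragouli and D. Tuninetti, "On capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

[7] S. Yang, J. Wang, Y. Dong and Y. Zhang, "Capacity scalability of line networks with batched codes," arXiv:2105.07669, 2021. Revised as "On achievable rates of line networks with generalized batched network coding."

[8] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Systems*, vol. 41, 2002.

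[9] B. S. Tsirelson, "Reliable storage of information in a system of unreliable components with local interactions," in *Locally Interacting Systems and Their Application in Biology*, Springer, 1978.

[10] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, 1986.

[11] H. Yamasaki and M. Koashi, "Time-efficient constant-space-overhead fault-tolerant quantum computation," *Nature Physics*, vol. 20, 2024.

[12] C. Gidney and T. Bergamaschi, "A constant rate quantum computer on a line," arXiv:2502.16132, 2025.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.
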